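# EXPONENTIAL CONVERGENCE OF ROUNDED NESTED VALUE-AT-RISK UNDER A KNOWN VARIANCE BOUND: AN INTEGRAL TEST FOR THE ATTAINABLE EXPONENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Kuang, Liu, and Zhu (2024) obtained an exponential error bound for a rounded nested estimator of Value-at-Risk (VaR), provided that the inner sample size exceeds an unknown threshold. We remove the need to know this threshold. Given a bound on the conditional variance, one procedure converges exponentially fast in the total budget for every continuous loss distribution with a unique quantile. For regular loss distributions, we also determine how the guaranteed exponent can depend on the unknown scaled distance $\delta$ from VaR to a rounding boundary. Among sequential procedures that use scenarios only as labels, an exponent $\delta^2\eta(\delta)$ with $\eta$ nondecreasing can be guaranteed for all small $\delta$ if and only if $\int_0\eta(x)\log(1/x)\,dx/x<\infty$. Without prior information on the inner noise, no procedure converges exponentially on all models of the earlier theorem.

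## 1 INTRODUCTION

The loss of a portfolio at a risk horizon is commonly a conditional expectation $L(X)=\mathbb E[Y|X]$, where $X$ collects the risk factors. When $L$ has no closed form, nested simulation draws outer scenarios $X$ and, for each of them, inner observations of $Y$. The budget $\Gamma$ is the total number of inner observations.

Much of the literature measures accuracy by the mean squared error (MSE). Gordy and Juneja (2010) obtained the rate $\Gamma^{-2/3}$ with a common inner sample size. For loss probabilities, Broadie et al. (2011) approached $\Gamma^{-4/5}$ by concentrating on scenarios near the loss threshold. Giles and Haji-Ali (2019) combined that idea with multilevel Monte Carlo. They reached root MSE $\varepsilon$ at expected cost $O(\varepsilon^{-2}\log^2\varepsilon)$, and treated VaR by root finding. Crépey et al. (2024) developed a related stochastic approximation method for VaR.

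Kuang et al. (2024) proposed a different criterion, under which VaR is required only up to a precision tolerance $\Delta$. They round the standard estimator based on $n$ scenarios with $m$ inner observations each. Their Theorem 1 states that, under bounded conditional variance and several density conditions, the modified MSE is $O(e^{-Cn})$ for each fixed $m\ge m_0$. The threshold $m_0$ depends on the loss distribution and on the position of VaR in its rounding cell. A fixed $m$ that is too small can converge to the wrong cell, and letting $m$ grow gives $n=o(\Gamma)$, so their bound is no longer exponential in the budget. They therefore choose $m$ by a heuristic.

A second line of work estimates quantiles of arm means in bandit models. Wang et al. (2022) take the target accuracy and density bounds as inputs. Gong and Sellke (2023) obtain exponentially small failure probabilities for prescribed slacks in value and in rank. Saad et al. (2026) adapt to the slack in value for a prescribed range of ranks. In the present problem, both slacks needed to identify the rounded VaR are unknown.

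This paper makes three contributions.

1. **No threshold is needed.** Suppose that a bound $\sigma^2$ on the conditional variance is known. We give a procedure whose modified MSE decays exponentially in $\Gamma$ for every continuous loss distribution with a unique quantile. No density is required.

2. **The attainable exponents are characterized.** Let $\delta$ be the distance from VaR to the nearest rounding boundary, in units of $\sigma$. Consider Lipschitz loss distribution functions that grow linearly at VaR, and all sequential procedures that use scenarios only as labels. An integral test decides which exponents can be guaranteed for all small $\delta$. In particular,
$$\frac{\delta^2}{\log^2(1/\delta)\,(\log\log(1/\delta))^{\gamma}}\tag{1}$$
can be guaranteed if and only if $\gamma>1$. In the normal example of Kuang et al., with VaR at the center of its cell, our exponent is at least $\Delta^{2+o(1)}$ as $\Delta\to0$. The exponent of their estimator is $O(\Delta^3)$ even with the best fixed $m$.

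3. **Some knowledge of the noise is necessary.** For exponential convergence alone, a known unconditional moment bound of any order above one can replace the variance bound. With no bound, no procedure converges exponentially on all models of the earlier theorem.

Several ingredients come from earlier work. Multilevel estimation with adaptive inner sampling is due to Giles and Haji-Ali (2019), and the median of means goes back to Nemirovsky and Yudin (1983). Our choice of level is in the spirit of Lepski (1991). The lower bound compares many alternatives with one reference model, as in Carpentier and Locatelli (2016). Alternatives spread over blocks of scales appear in Nguyen (2026) for convex functionals at fixed confidence, with precedents attributed there to Dewasurendra. The third contribution adapts an argument of Glynn and Juneja (2015) and Kagrecha et al. (2020). The main additions here are an estimable bound on the inner bias, which keeps the error exponential in $\Gamma$, and the matching halves of the integral test.

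Section 2 describes the problem and the procedure. Section 3 states the results, Section 4 applies them to two examples, and Section 5 concludes. Complete proofs are in the appendices.

## 2 PROBLEM FORMULATION

A model $P$ specifies the joint law of $(X,Y)$. Let $F$ be the distribution function of $L=L(X)$. Fix $\alpha\in(0,1)$, and put
$$v=\inf\{y:F(y)\ge\alpha\},\qquad \beta=\min\{\alpha,1-\alpha\}.$$
Following Kuang et al. (2024), define the indifference set and the modified MSE by
$$Q_\alpha^\Delta=\arg\min_{y\in\Delta\mathbb Z}|y-v|,\qquad \mathrm{MSE}^\Delta(\widehat v)=\mathbb E\left[\mathrm{dist}^2(\widehat v,Q_\alpha^\Delta)\right].$$

The *rounding boundaries* are the points of $\Delta(\mathbb Z+1/2)$. If $v$ is not a boundary, let $d$ be its distance to the nearest one. If $v$ is a boundary, both adjacent lattice points are acceptable and we set $d=\Delta/2$. Given a noise scale $\sigma>0$, the *margin* is $\delta=\min\{d/\sigma,1\}$.

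For each budget $\Gamma$, a *procedure* draws at most $\Gamma$ inner observations and returns an estimate $\widehat v_\Gamma$. Each observation is taken at a new independent scenario or at an old one. The choices and the estimate may depend on earlier choices, on the inner observations, and on independent randomization. Scenarios serve only as labels, meaning that the coordinates of $X$ are not inspected. This includes standard, sequential and multilevel nested simulation, and excludes regression on $X$.

The *exponent* of a procedure at $P$ is
$$I(P)=\max\left\{0,\ \liminf_{\Gamma\to\infty}-\frac1\Gamma\log\mathrm{MSE}^\Delta(\widehat v_\Gamma)\right\}.$$
Thus the modified MSE is $O(e^{-C\Gamma})$ whenever $0<C<I(P)$.

Our procedure uses $\alpha,\Delta,\sigma$ and any weights $w_k>0$ with $\sum_{k\ge0}w_k\le1$. It has three parts.

**Classifying a scenario.** Fix a threshold $t$ and put $h_i=\sigma2^{-i}$. Given a scenario, the level-$k$ classifier runs stages $i=0,\ldots,k$. Stage $i$ draws $2(k-i)+1$ fresh blocks of $64\cdot4^i$ inner observations and computes the median $\widetilde Y_i$ of the block means. At the first stage with $|\widetilde Y_i-t|>2h_i$, the classifier stops and returns $S_k=\mathrm{sign}(\widetilde Y_i-t)$. If there is no such stage, it returns $S_k=0$. Define
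$$H_k=\mathbb I_{\{S_k=-1\}},\qquad A_k=\mathbb I_{\{S_k=0\}},\qquad H_{-1}=0.$$

**Testing a threshold.** A level-$k$ replication draws a new scenario and runs classifier $k$ on it, together with classifier $k-1$ if $k\ge1$. It records $Z_k=H_k-H_{k-1}$ and $A_k$.

The test with budget $N$ gives level $k$ at most $w_kN$ inner observations, so only finitely many levels receive any. Each level runs independent replications until its allowance is exhausted, discarding an unfinished one. Let $\bar Z_k$ and $\bar A_k$ be the averages over completed replications. For each $K$ such that all levels $0,\ldots,K$ have completed a replication, put
$$\widehat F_K=\sum_{k=0}^K\bar Z_k,\qquad \widehat b_K=4^{-K}+2\sum_{k=0}^K4^{k-K}\bar A_k.$$
The test takes the **smallest** $K$ with $|\widehat F_K-\alpha|>\widehat b_K$. It answers "$v<t$" if $\widehat F_K>\alpha$, and "$v>t$" otherwise. If there is no such $K$, it answers arbitrarily.

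**Estimating VaR.** Each step and each test uses fresh samples.

1. Draw $\lfloor\Gamma/3\rfloor$ scenarios with one inner observation each. Let $Y^-$ and $Y^+$ be the sample quantiles at levels $\alpha/2$ and $(1+\alpha)/2$. Take the interval $[Y^--4\sigma/\beta,\ Y^++4\sigma/\beta]$ and round its left endpoint down to $\Delta\mathbb Z$. With $l_j=(4/3)^j\Delta/2$, extend it to the right to an interval $U_J$ of length $l_J$, where $J\ge0$ is minimal.

2. For $j=J,\ldots,1$, test the midpoint $t$ of $U_j$ with budget $\Gamma/(3j(j+1))$. Let $U_{j-1}$ be the left three quarters of $U_j$ if the answer is "$v<t$", and the right three quarters otherwise.

3. Test a rounding boundary $t$ nearest to the midpoint of $U_0$, with budget $\Gamma/3$. Return $t-\Delta/2$ if the answer is "$v<t$", and $t+\Delta/2$ otherwise. If this number exceeds $\sigma\Gamma$ in absolute value, return $0$ instead.

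Every run uses at most $\Gamma$ inner observations. For $\Gamma<3$ the procedure simply returns $0$.

## 3 THEORETICAL RESULTS

Exponential convergence needs only the first of the following assumptions. The second is used to quantify the exponent.

**Assumption 1** $\mathrm{Var}(Y|X)\le\sigma^2$ with probability one, where $\sigma$ is known. The function $F$ is continuous, and $v$ is the only solution of $F(y)=\alpha$.

**Assumption 2** For some $\lambda\ge1$, the function $F$ is $(\lambda/\sigma)$-Lipschitz, $\mathbb P(|L-v|>\lambda\sigma)\le\beta/8$, and
$$|F(v+x)-\alpha|\ge\lambda^{-1}\min\{|x|/\sigma,1\}\quad\text{for all }x\in\mathbb R.$$

Let $\mathcal R_\lambda$ be the class of models satisfying both assumptions. The procedure does not know $\lambda$. Assumption 2 holds for some $\lambda$ whenever $L$ has a bounded density that is continuous and positive at $v$. The assumptions of Kuang et al. (2024) imply this, since boundedness follows by integrating their bound on the joint density. Hence each model of their theorem belongs to some $\mathcal R_\lambda$ when $\sigma^2$ is a valid variance bound.

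For $0<x\le1$, define
$$V(x)=\sum_{k\ge0:\ 2^{-k}\ge x}\frac1{w_k}.$$

**Theorem 1** The procedure of Section 2 has the following properties.

(a) Under Assumption 1, $I(P)>0$. That is, $\mathrm{MSE}^\Delta(\widehat v_\Gamma)=O(e^{-C\Gamma})$ for some $C>0$.

(b) There is a constant $c\in(0,1]$, depending only on $\alpha$ and $\lambda$, such that for every $\Delta>0$ and $P\in\mathcal R_\lambda$,
$$I(P)\ge\frac{c\,\delta^2}{V(c\delta)}.\tag{2}$$

For $\gamma>1$, weights proportional to $1/((k+2)\log^\gamma(k+2))$ turn (2) into a bound of order (1). The next theorem shows that every guarantee of the stated form that some procedure attains is attained by a choice of weights.

**Theorem 2** Fix $\alpha,\sigma,\Delta$. Let $\eta:(0,x_0]\to(0,\infty)$ be nondecreasing, where $0<x_0<1$, and consider
$$\int_0^{x_0}\eta(x)\log(1/x)\,\frac{dx}{x}.\tag{3}$$

(a) If (3) is finite, there are weights with the following property. For every $\lambda$ there is $\delta_*>0$ such that $I(P)\ge\delta^2\eta(\delta)$ for all $P\in\mathcal R_\lambda$ with margin $\delta\le\delta_*$.

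(b) If (3) is infinite, then for every procedure there is a sequence of models in $\mathcal R_{\lambda_0}$, with $\lambda_0$ depending only on $\alpha$, along which
$$\delta\to0\qquad\text{and}\qquad \frac{I(P)}{\delta^2\eta(\delta)}\to0.$$
These models have normal inner noise and satisfy all the assumptions of Kuang et al. (2024). Their loss densities converge uniformly, with two derivatives, to a normal density.

The iterated logarithm in (1) is the cost of not knowing the margin. If a small $\delta$ is known, one can spread half of the weight evenly over the first $\lceil2\log_2(1/\delta)\rceil$ levels. Then (2) has order $\delta^2/\log^2(1/\delta)$. By Theorem 2, no single procedure guarantees this order for all small margins.

The last result concerns the input $\sigma$.

**Proposition 1** (a) Replace the variance bound in Assumption 1 by $\mathbb E|Y-L|^p\le\sigma^p$, with known $p\in(1,2]$ and $\sigma$. Then Theorem 1(a) holds for a modified classifier.

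(b) No procedure has $I(P)>0$ for all models satisfying the assumptions of Kuang et al. (2024), in which the variance bound is finite but unspecified.

**Proof Sketch**

The probabilities of the undecided outcomes $A_k=1$ bound the bias of the classifiers, and $\widehat b_K$ estimates this bound. A level that is too coarse may fail to answer, but it answers wrongly only after a large deviation. Some finite level, determined by the model and the threshold, answers correctly unless a large deviation occurs. Because the test uses the first level that answers, all higher levels can be ignored. Each remaining level receives a fixed fraction of the budget, which gives an exponential rate. Under Assumption 2, level $k$ has variance $O(2^{-k})$ and mean cost $O(2^k)$, which leads to the sum $V$.

For the lower bound, we start from a normal model whose VaR lies on a boundary. We move VaR by $\delta$ using a perturbation spread over order $\log(1/\delta)$ spatial scales. An inner observation is informative mainly about the scale of the current posterior uncertainty of its scenario. The margins $2^{-2^j}$ can be assigned disjoint sets of scales, so they compete for the same budget. Adding their requirements gives (3).

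## 4 EXAMPLES

We examine the two examples of Kuang et al. (2024) analytically.

### 4.1 A Simple Example

Let $L\sim N(0,1)$ and $Y=L+\xi$, with independent $\xi\sim N(0,1)$. Take $\alpha>1/2$, so that $v=\Phi^{-1}(\alpha)>0$. Let $\Delta=v/r$ for a large integer $r$, which puts $v$ at the center of its cell.

With fixed $m$ and $n=\lfloor\Gamma/m\rfloor$, the estimator of Kuang et al. overshoots when fewer than $\lceil n\alpha\rceil$ inner means lie below $v+\Delta/2$. This count is binomial with success probability
$$p_m=\Phi\left(\frac{v+\Delta/2}{\sqrt{1+1/m}}\right).$$
If $p_m\le\alpha$, the overshoot probability does not vanish and the exponent is zero. If $p_m>\alpha$, the inequality $\sqrt{1+1/m}-1\ge1/(3m)$ gives $m>2v/(3\Delta)$. Also $p_m-\alpha\le\Delta$. By the large deviation formula for the binomial distribution, the exponent is then at most
$$\frac1m\left(\alpha\log\frac\alpha{p_m}+(1-\alpha)\log\frac{1-\alpha}{1-p_m}\right)=O(\Delta^3),$$
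uniformly in $m$.

The constant in Theorem 1(b) does not depend on $\Delta$. For any $\gamma>1$, our procedure with the weights given after Theorem 1 therefore has exponent at least of order $\Delta^2/[\log^2(1/\Delta)(\log\log(1/\Delta))^\gamma]$. Up to logarithms, it gains a factor $1/\Delta$ over the best fixed $m$.

### 4.2 Portfolio Risk Measurement

The second example holds five European calls on each of four assets, which follow correlated geometric Brownian motions. The conditional variance of the payoff is unbounded in the prices at the risk horizon. The theorem of Kuang et al. therefore does not cover this example, but Proposition 1(a) does.

Indeed, the discounted payoff lies between $0$ and $5\sum_{k=1}^4X_k(T)$, where $X_k(T)$ are the prices at maturity. Hence
$$\mathbb E(Y-L)^2\le25\,\mathbb E\Big(\sum_{k=1}^4X_k(T)\Big)^2,$$
and the right side is a finite combination of explicit lognormal moments. The loss is continuous and strictly decreasing in each price at the risk horizon, and these prices have a positive joint density on $(0,\infty)^4$. Thus $F$ is continuous and its $\alpha$-quantile is unique.

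## 5 CONCLUSIONS

Under Assumption 1, rounded VaR can be estimated with error exponentially small in the total budget, without knowing a sufficient inner sample size. Under Assumption 2 as well, the integral (3) decides which exponents can be guaranteed for small unknown margins. The optimality concerns guarantees over model classes, for procedures that use scenarios as labels. On a particular model, a well-chosen fixed $m$ may do better. The results are asymptotic in the budget, and we have neither optimized the constants nor run numerical experiments.

## A PROOF OF THEOREM 1

By rescaling, take $\sigma=1$. In this appendix, $c$ and $C$ denote positive constants depending only on $\alpha$ and $\lambda$, whose values may change. For a fixed threshold $t$, put
$$a_k=\mathbb EA_k,\qquad b_k=4^{-k}+2\sum_{j=0}^k4^{j-k}a_j.$$
Let $T_k$ be the number of inner observations in a level-$k$ replication.

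**Lemma 1** Under Assumption 1,
$$\mathbb P\left(H_k\ne\mathbb I_{\{L\le t\}}\right)\le b_k,\qquad b_k\to0,\tag{4}$$
and $T_k\le C4^k$. If $F$ is $\lambda$-Lipschitz, then $b_k\le33\lambda2^{-k}$ and $\mathbb ET_k\le C2^k$.

*Proof.* Write $\ell=|L-t|$, and regard all stage medians as generated whether or not they are used. Let $s=k-i+1$. If the median of $2s-1$ block means is at distance at least $x$ from $L$, then so are at least $s$ of the block means. For $x\ge h_i$, Chebyshev's inequality gives
$$\mathbb P\left(|\widetilde Y_i-L|\ge x\mid X\right)\le\binom{2s-1}{s}\left(\frac{h_i^2}{64x^2}\right)^s\le16^{-s}\frac{h_i^2}{x^2}=\frac{4^{i-k}h_k^2}{16x^2}.\tag{5}$$

If $\ell\le h_k$, returning a nonzero sign at stage $i$ requires a deviation larger than $h_i$. By (5), the total conditional probability of this is at most $\sum_{s\ge1}16^{-s}=1/15$. Therefore
$$\mathbb P(\ell\le h_k)\le\tfrac{15}{14}a_k.\tag{6}$$

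Call the sign *wrong* if $S_k=-1$ and $L>t$, or if $S_k=1$ and $L\le t$. A wrong sign at stage $i$ requires a deviation of at least $\ell+2h_i$. Summing (5) over $i$ bounds its conditional probability by
$$\frac{h_k^2}{12(\ell+2h_k)^2}\le4^{-k}+\frac13\sum_{j=0}^k4^{j-k}\mathbb I_{\{\ell\le h_j\}}.$$
The inequality follows by considering the cases $\ell>1$, $h_{j+1}<\ell\le h_j$ with $j<k$, and $\ell\le h_k$. Take expectations, apply (6) at each level $j$, and add the probability $a_k$ that $S_k=0$. This proves the inequality in (4).

If $\ell>4h_i$, the event $|\widetilde Y_i-t|\le2h_i$ requires a deviation of at least $\ell/2$. Hence (5) gives
$$\mathbb P\left(|\widetilde Y_i-t|\le2h_i\right)\le u_i:=\mathbb E\min\{1,16h_i^2/\ell^2\}.$$
In particular $a_k\le u_k$. Since $F$ is continuous, $u_k\to0$ by dominated convergence, and so $b_k\to0$. The cost of classifier $k$ is at most $64\sum_{i\le k}4^i(2(k-i)+1)\le C4^k$.

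If $F$ is $\lambda$-Lipschitz, then
$$u_i=\int_0^1\mathbb P\left(\ell<4h_i/\sqrt y\right)dy\le\int_0^1\frac{8\lambda h_i}{\sqrt y}\,dy=16\lambda2^{-i}.$$
Stage $i\ge1$ is reached with probability at most $u_{i-1}$. The mean cost of classifier $k$ is thus at most $C\sum_{i\le k}2^i(2(k-i)+1)\le C2^k$.

For the stated constant in $b_k$, use (5) with $i=k$ and $x=\ell-2h_k$ on $\{\ell>3h_k\}$. Since $\ell$ has density at most $2\lambda$,
$$a_k\le2\lambda\left(3h_k+\int_{h_k}^\infty\frac{h_k^2}{16x^2}\,dx\right)\le8\lambda2^{-k}.$$
It follows that $b_k\le4^{-k}+32\lambda2^{-k}\le33\lambda2^{-k}$. □

**Lemma 2** Suppose that Assumption 1 holds and $\varepsilon=|F(t)-\alpha|>0$. Let $e_N$ be the error probability of the test at $t$ with budget $N$. Then
$$\liminf_{N\to\infty}-N^{-1}\log e_N>0.$$
If $F$ is $\lambda$-Lipschitz, this lower limit is at least $c\varepsilon^2/V(c\varepsilon)$.

*Proof.* Choose $K_*$ with $b_{K_*}\le\varepsilon/4$. Only levels $k\le K_*$ enter the proof. Represent each level by an infinite i.i.d. sequence of replications, and let $n_k$ be the number completed.

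We first bound these counts from below. Put $\mu_k=\mathbb ET_k$ and $\rho_k=w_k/(4\mu_k)$, and let $\tau_k$ be a deterministic upper bound on $T_k$. If $n_k<\rho_kN$, the first $\lceil\rho_kN\rceil$ replications cost more than $w_kN$. Since $\mathbb Ee^{T_k/\tau_k}\le1+2\mu_k/\tau_k$, Markov's inequality gives
$$\mathbb P(n_k<\rho_kN)\le\exp\left\{\frac{-w_kN+2\mu_k(\rho_kN+1)}{\tau_k}\right\}\le e^2\exp\left\{-\frac{w_kN}{2\tau_k}\right\}.\tag{7}$$

Next suppose that $n_k\ge\rho_kN$ for all $k\le K_*$, and define
$$D_K^\pm=(\widehat F_K\pm\widehat b_K)-(\mathbb EH_K\pm b_K),\qquad K\le K_*.$$
We claim that the test is correct if all $|D_K^\pm|<\varepsilon/2$. Consider $F(t)=\alpha+\varepsilon$; the other case is symmetric. By (4), $|\mathbb EH_K-F(t)|\le b_K$. Thus $\widehat F_K+\widehat b_K>F(t)-\varepsilon/2>\alpha$, and no $K\le K_*$ gives the wrong answer. Moreover,
$$\widehat F_{K_*}-\widehat b_{K_*}>F(t)-2b_{K_*}-\varepsilon/2\ge\alpha,$$
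so some $K\le K_*$ does answer. This proves the claim.

The variable $D_K^\pm$ is the sum over $k\le K$ of the centered sample means of $\xi_k=Z_k\pm2\cdot4^{k-K}A_k$. We have $|\xi_k|\le3$, and $\xi_k$ vanishes unless $Z_k\ne0$ or $A_k=1$. With $b_{-1}=1$, (4) and $a_k\le b_k$ imply
$$\mathbb E\xi_k^2\le\nu_k:=9(2b_k+b_{k-1}).$$
Put $W=\sum_{k\le K_*}\nu_k/\rho_k$ and $\rho=\min_{k\le K_*}\rho_k$.

For the moment, replace the counts by deterministic integers $n_k\ge\rho_kN$. Independence and the inequality $e^x\le1+x+x^2$ for $|x|\le1$ give
$$\mathbb E\exp\{\theta ND_K^\pm\}\le\exp\{\theta^2NW\},\qquad|\theta|\le\rho/6.$$
Taking $|\theta|=\min\{\varepsilon/(4W),\rho/6\}$, we obtain
$$\mathbb P\left(|D_K^\pm|\ge\varepsilon/2\right)\le2\exp\left\{-N\min\left(\frac{\varepsilon^2}{16W},\frac{\varepsilon\rho}{24}\right)\right\}.$$
To return to the random counts, take a union bound over their at most $N^{K_*+1}$ possible values. This polynomial factor does not affect the exponent. Together with (7),
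$$\liminf_{N\to\infty}-\frac{\log e_N}{N}\ge\min\left\{\frac{\varepsilon^2}{16W},\ \frac{\varepsilon\rho}{24},\ \min_{k\le K_*}\frac{w_k}{2\tau_k}\right\}>0.\tag{8}$$

In the Lipschitz case, take the smallest $K_*$ with $33\lambda2^{-K_*}\le\varepsilon/4$. Then $2^{-k}\ge c\varepsilon$ and $w_k\ge1/V(c\varepsilon)$ for all $k\le K_*$. Lemma 1 gives $\nu_k\le C2^{-k}$ and $\rho_k\ge cw_k2^{-k}$, and we may take $\tau_k=C4^k$. Consequently,
$$W\le CV(c\varepsilon),\qquad\rho\ge\frac{c\varepsilon}{V(c\varepsilon)},\qquad\frac{w_k}{\tau_k}\ge\frac{c\varepsilon^2}{V(c\varepsilon)}.$$
Substitution in (8) completes the proof. □

We now prove Theorem 1 by following the three steps of the procedure.

*Step 1.* Choose $R\ge1$ with $\mathbb P(|L-v|>R)\le\beta/8$, taking $R=\lambda$ in part (b). Since $\mathbb E|Y-L|\le1$, Markov's inequality yields
$$\mathbb P(Y\le v+4/\beta)\ge\alpha-\beta/4,\qquad\mathbb P(Y<v-4/\beta)\le\alpha+\beta/4,$$
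$$\mathbb P(|Y-v|>R+8/\beta)\le\beta/4.$$
By Hoeffding's inequality, outside an event of probability at most $4\exp\{-\lfloor\Gamma/3\rfloor\beta^2/8\}$,
$$v-R-8/\beta\le Y^-\le v+4/\beta,\qquad v-4/\beta\le Y^+\le v+R+8/\beta.\tag{9}$$

On (9), we have $v\in U_J$ and $l_J\le2(D+\Delta)$, where $D=2R+24/\beta$. The left endpoint of $U_J$ is a lattice point in a bounded set. Therefore $J$ is bounded, and all subsequent thresholds lie in a finite set that does not depend on $\Gamma$. Since the tests use fresh samples, we may apply Lemma 2 to each possible threshold and take a finite union bound.

*Step 2.* If $v\in U_j$ but $v\notin U_{j-1}$, the test has erred at a threshold with $|t-v|>l_j/4$. By Assumption 1 and Lemma 2, this has exponentially small probability.

In part (b), for $1\le j\le J$,
$$\min\{l_j,1\}\ge\frac{l_j}{2(D+\Delta)}\ge\frac{(4/3)^j\min\{\Delta,1\}}{4(D+1)}\ge cj\delta.$$
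Assumption 2 then gives $|F(t)-\alpha|\ge cj\delta$. Since $V$ is nonincreasing, the exponent of this error with respect to $\Gamma$ is at least
$$\frac{c\,j^2\delta^2}{3j(j+1)V(c\delta)}\ge\frac{c\,\delta^2}{6V(c\delta)}.$$

*Step 3.* If $v\in U_0$, the chosen boundary satisfies $|t-v|\le3\Delta/4$. If $v=t$, both $t\pm\Delta/2$ belong to $Q_\alpha^\Delta$. Otherwise $v$ is not a boundary, $|t-v|\ge d$, and a correct answer selects the element of $Q_\alpha^\Delta$. Lemma 2 gives a positive exponent for an incorrect answer. In part (b), $|F(t)-\alpha|\ge\delta/\lambda$, so this exponent is at least $c\delta^2/V(c\delta)$.

For large $\Gamma$, the final truncation leaves correct outputs unchanged. It also ensures that
$$\mathrm{MSE}^\Delta(\widehat v_\Gamma)\le(\Gamma+|v|+\Delta)^2\,\mathbb P\left(\widehat v_\Gamma\notin Q_\alpha^\Delta\right).$$
This proves (a). The exponent $\beta^2/24$ from Step 1 is at least $c\delta^2/V(c\delta)$, because $\delta\le1\le V$. This proves (b). □

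## B PROOF OF THEOREM 2

Again take $\sigma=1$. Put $\delta_j=2^{-2^j}$ for $j\ge j_0$, where $j_0$ is sufficiently large. The integral of $\log(1/x)/x$ over $[\delta_{j+1},\delta_j]$ is a fixed multiple of $4^j$. By monotonicity of $\eta$, (3) is finite if and only if
$$\sum_{j\ge j_0}x_j<\infty,\qquad\text{where }x_j=4^j\eta(\delta_j).\tag{10}$$

**Part (a).** By (10), we can choose $y_j>0$ with $\sum_jy_j=1$ and $y_j/x_j\to\infty$. Set
$$w_k=\sum_{j\ge j_0:\ 2^{j+2}>k}\frac{y_j}{4\cdot2^{j/2}\sqrt{k+1}}.$$
Since $\sum_{k<2^{j+2}}(k+1)^{-1/2}\le4\cdot2^{j/2}$, these weights sum to at most one. Keeping only the $j$th term in each weight gives
$$\sum_{k<2^{j+2}}\frac1{w_k}\le\frac{32\cdot4^j}{y_j}.$$
If $\delta_{j+1}<\delta\le\delta_j$ and $j$ is large, then $c\delta>\delta_{j+2}$, where $c$ is the constant in (2). Hence
$$I(P)\ge\frac{c\,\delta^2y_j}{32\cdot4^j}=\frac c{32}\,\frac{y_j}{x_j}\,\delta^2\eta(\delta_j)\ge\delta^2\eta(\delta)$$
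for all sufficiently large $j$.

**Part (b).** Constants $C$ now depend only on $\alpha$. Translate the loss axis so that $0$ is a rounding boundary, with adjacent lattice points $\pm\Delta/2$. In all the models below, $X=L$ and $Y$ given $L$ is $N(L,1)$. In the reference model $P_0$, the loss is normal with variance one and $\alpha$-quantile $0$. Write $F_0$ and $f_0$ for its distribution function and density.

Fix a smooth function $\chi$ supported in $[-1,1]$ and equal to one on $[-1/2,1/2]$. Put $\chi_k(x)=\chi(2^kx)$, $K_j=2^{j-3}$ and $B_j=\{K_j,\ldots,2K_j-1\}$. The sets $B_j$ are disjoint. Let $P_j^\pm$ have loss distribution function
$$F_j^\pm=F_0+\frac{\alpha-F_0(\pm\delta_j)}{K_j}\sum_{k\in B_j}\chi_k.$$
Its density is $f_0(1+g_j^\pm)$, where
$$g_j^\pm=\frac{\alpha-F_0(\pm\delta_j)}{K_j}\sum_{k\in B_j}\frac{\chi_k'}{f_0}.$$

We have $|\alpha-F_0(\pm\delta_j)|\le\delta_j$, and $2^k\le\delta_j^{-1/4}$ for $k\in B_j$. For large $j$, the following properties result.

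- We have $|g_j^\pm|\le C\delta_j^{3/4}\le1/2$. The density thus lies between $f_0/2$ and $3f_0/2$, and it integrates to one.
- We have $F_j^\pm(\pm\delta_j)=\alpha$. The VaR is $\pm\delta_j$, the margin is $\delta_j$, and the indifference set is $\{\pm\Delta/2\}$, with the corresponding sign.
- The density and its first two derivatives differ from those of $f_0$ by at most $C\delta_j^{1/4}$.

The first two properties place all these models in one class $\mathcal R_{\lambda_0}$. They also satisfy the assumptions of Kuang et al. To see this, let $L_m$ be the mean of $m$ inner observations. The joint density of $(L,\sqrt m(L_m-L))$ is the loss density times the standard normal density, which gives their smoothness condition. The density of $L_m$ is within a factor two of a normal density with fixed mean and variance $1+1/m$. Its value at its $\alpha$-quantile is therefore bounded above and away from zero, uniformly in $m$.

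Fix any procedure. By adding ignored observations, assume that it takes exactly $\Gamma$ of them. Let $\mathrm{KL}_j^\pm$ be the Kullback–Leibler divergence $\mathrm{KL}(P_0\|P_j^\pm)$ between the laws of its full record, including its random seed.

**Lemma 3** For every $\Gamma$,
$$\sum_{j\ge j_0}4^j\delta_j^{-2}\left(\mathrm{KL}_j^++\mathrm{KL}_j^-\right)\le C\Gamma.$$

*Proof.* Fix $j$ and a sign, and write $g=g_j^\pm$. Let $\phi_s$ be the $N(0,s^2)$ density. For scenario $i$, put
$$M_i(u)=\mathbb E_0\left[g(L_i)\mid\text{the record after }u\text{ observations}\right].$$
Under $P_0$, the losses are independent given the record, because the factors describing the sampling choices do not depend on them. A scenario observed $n$ times has a normal posterior with variance $1/(n+1)$. The likelihood ratio of the record under $P_j^\pm$ to that under $P_0$ is therefore $\prod_i(1+M_i(\Gamma))$.

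Each $M_i$ is a $P_0$-martingale that starts at zero and is bounded in absolute value by $1/2$. Only the martingale of the sampled scenario changes at a step. Denote that change at step $u$ by $\zeta_u$. Using $-\log(1+x)\le-x+x^2$ for $|x|\le1/2$ and orthogonality of martingale increments,
$$\mathrm{KL}_j^\pm\le\sum_i\mathbb E_0M_i(\Gamma)^2=\sum_{u=1}^\Gamma\mathbb E_0\zeta_u^2.\tag{11}$$

Suppose that the scenario sampled at step $u$ has been observed $n$ times before, and put $s_u=(n+2)^{-1/2}$. Given the past and this choice, its new posterior mean has variance
$$\frac1{n+1}-\frac1{n+2}\le2s_u^4.$$
The new value of its martingale is $g*\phi_{s_u}$ evaluated at that mean. Therefore
$$\mathbb E_0\zeta_u^2\le2\,\mathbb E_0\left[\left(s_u^2\,\|(g*\phi_{s_u})'\|_\infty\right)^2\right].\tag{12}$$

Let $\omega=1/f_0$, which is bounded on $[-1,1]$ together with its derivative. For $0<s\le1$, we have two expressions for the same function:
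$$\left((\chi_k'\omega)*\phi_s\right)'=(\chi_k'\omega)'*\phi_s=(\chi_k\omega)*\phi_s''-(\chi_k\omega')*\phi_s'.$$
The first is bounded by $C4^k$. The second is bounded by $C2^{-k}s^{-3}$, since $\|\chi_k\|_1\le C2^{-k}$. Hence
$$s^2\|(g*\phi_s)'\|_\infty\le\frac{C\delta_j}{K_j}\sum_{k\in B_j}\psi_k(s),\qquad\psi_k(s)=\min\{(2^ks)^2,(2^ks)^{-1}\}.$$
Summing two geometric series gives $\sum_{k\ge0}\psi_k(s)\le4$ for every $s$. The square of the sum over $B_j$ is thus at most four times that sum. By (11) and (12),
$$\frac{K_j^2}{\delta_j^2}\,\mathrm{KL}_j^\pm\le C\sum_{u=1}^\Gamma\mathbb E_0\sum_{k\in B_j}\psi_k(s_u).$$
The law of $s_u$ under $P_0$ does not depend on $j$ or on the sign. Sum over both signs and over the disjoint sets $B_j$, and use $\sum_k\psi_k\le4$ and $K_j^2=4^j/64$. □

For probability measures $P,Q$ and an event $E$ with $Q(E)\ge1/2$, the data processing inequality gives
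$$-\log P(E)\le2\,\mathrm{KL}(Q\|P)+2\log2.\tag{13}$$
Under $P_0$, one of the events $\{\widehat v_\Gamma\le0\}$ and $\{\widehat v_\Gamma\ge0\}$ has probability at least $1/2$. The first has squared error at least $\Delta^2/4$ under every $P_j^+$, and the second under every $P_j^-$. By (13),
$$I_j:=\min\{I(P_j^+),I(P_j^-)\}\le2\liminf_{\Gamma\to\infty}\frac{\mathrm{KL}_j^++\mathrm{KL}_j^-}{\Gamma}.$$
Fatou's lemma and Lemma 3 now yield
$$\sum_{j\ge j_0}x_j\,\frac{I_j}{\delta_j^2\eta(\delta_j)}=\sum_{j\ge j_0}4^j\delta_j^{-2}I_j\le C.$$
Since (3) is infinite, $\sum_jx_j=\infty$. Therefore $I_j/(\delta_j^2\eta(\delta_j))$ tends to zero along a subsequence. Choosing for each such $j$ the sign that attains $I_j$ proves (b). □

## C PROOF OF PROPOSITION 1

**Part (a).** The inequality of von Bahr and Esseen (1965) states that $\mathbb E|\sum_i\xi_i|^p\le2\sum_i\mathbb E|\xi_i|^p$ for independent centered variables and $1\le p\le2$. Applying it conditionally on $X$ gives
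$$\mathbb P(|L_m-L|>h_k)\le2^{1+kp}m^{1-p}.$$
Choose $m_k$ so that the right side is at most $4^{-k}$. Let classifier $k$ return the sign of $L_{m_k}-t$ if $|L_{m_k}-t|>h_k$, and zero otherwise.

A wrong sign has probability at most $4^{-k}$, and $a_k\le\mathbb P(|L-t|\le2h_k)+4^{-k}\to0$. Thus (4) holds, and each level has bounded cost. These are the only properties of the classifiers used to derive (8). The rest of the proof of Theorem 1(a) uses the noise only through $\mathbb E|Y-L|\le\sigma$, which still holds.

**Part (b).** Under $P$, let $X\sim N(0,1)$ and $Y=X+\xi$, where $\xi$ is independent of $X$ and has the Student law $\pi$ with five degrees of freedom. For $b>3\Delta$, define $P_b$ by replacing $\pi$ with
$$\pi_b=(1-\theta)\pi+\theta\,\pi(\cdot\mid\xi>b),\qquad\theta=\frac{3\Delta}{\mathbb E[\xi\mid\xi>b]}\le\frac{3\Delta}b.$$
This shifts the loss and the indifference set by $3\Delta$, so the two indifference sets are at least $2\Delta$ apart.

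Each of these models satisfies the assumptions of Kuang et al. The loss is normal, and the centered noise is independent of it, with a density and a finite fourth moment. The densities of $L_m$ are positive and converge uniformly to the loss density.

By convexity of the divergence,
$$\mathrm{KL}(\pi_b\|\pi)\le\theta\log\frac1{\pi(\xi>b)}=O\left(\frac{\log b}b\right).$$
The record of a procedure is a function of the scenarios, its seed, and $\Gamma$ independent noise variables. The divergence between its laws under $P_b$ and $P$ is therefore at most $\Gamma\,\mathrm{KL}(\pi_b\|\pi)$.

Suppose that $I(P_b)>0$ for every $b$. Let $E$ be the event that $\widehat v_\Gamma$ is within $\Delta$ of the indifference set of $P_b$. Then $P_b(E)\ge1/2$ for large $\Gamma$, while under $P$ the squared error on $E$ is at least $\Delta^2$. By (13), $I(P)\le2\,\mathrm{KL}(\pi_b\|\pi)$. Letting $b\to\infty$ gives $I(P)=0$. □

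## REFERENCES

Broadie, M., Y. Du, and C. C. Moallemi. 2011. "Efficient Risk Estimation via Nested Sequential Simulation". *Management Science* 57(6):1172–1194.

Carpentier, A. and A. Locatelli. 2016. "Tight (Lower) Bounds for the Fixed Budget Best Arm Identification Bandit Problem". In *Proceedings of the 29th Conference on Learning Theory*.

Crépey, S., N. Frikha, A. Louzi, and J. Spence. 2024. "Adaptive Multilevel Stochastic Approximation of the Value-at-Risk". arXiv:2408.06531.

Giles, M. B. and A.-L. Haji-Ali. 2019. "Multilevel Nested Simulation for Efficient Risk Estimation". *SIAM/ASA Journal on Uncertainty Quantification* 7(2):497–525.

Glynn, P. and S. Juneja. 2015. "Selecting the Best System and Multi-Armed Bandits". arXiv:1507.04564.

Gong, X.-Y. and M. Sellke. 2023. "Asymptotically Optimal Pure Exploration for Infinite-Armed Bandits". arXiv:2306.01995.

Gordy, M. B. and S. Juneja. 2010. "Nested Simulation in Portfolio Risk Measurement". *Management Science* 56(10):1833–1848.

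Kagrecha, A., J. Nair, and K. Jagannathan. 2020. "Statistically Robust, Risk-Averse Best Arm Identification in Multi-Armed Bandits". arXiv:2008.13629.

Kuang, X., G. Liu, and Q. Zhu. 2024. "Nested Simulation for Value-at-Risk with Precision Tolerance". In *Proceedings of the 2024 Winter Simulation Conference*.

Lepski, O. V. 1991. "On a Problem of Adaptive Estimation in Gaussian White Noise". *Theory of Probability and Its Applications* 35(3):454–466.

Nemirovsky, A. S. and D. B. Yudin. 1983. *Problem Complexity and Method Efficiency in Optimization*. Wiley.

Nguyen, S. P. 2026. "Where Curvature Matters in Adaptive Estimation of Nested Expectations". arXiv:2612.50848.

Saad, E. M., V. Thuot, and N. Verzelen. 2026. "The Sampling Complexity of Condorcet Winner Identification in Dueling Bandits". arXiv:2603.15189.

von Bahr, B. and C.-G. Esseen. 1965. "Inequalities for the $r$th Absolute Moment of a Sum of Random Variables, $1\le r\le2$". *The Annals of Mathematical Statistics* 36(1):299–303.

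Wang, Y., T. Z. Baharav, Y. Han, J. Jiao, and D. Tse. 2022. "Beyond the Best: Estimating Distribution Functionals in Infinite-Armed Bandits". arXiv:2211.01743.
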